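# SHARP LOWER BOUNDS FOR RECURSIVE MINIMUM NORM POINT ALGORITHMS ON ALMOST EVERY INPUT

Claude

*Autonomous unpublished manuscript*

**Abstract** The recursive algorithm of Kise and Sekitani finds the minimum norm point of a polyhedron without solving linear equations. Let $d$ be the dimension of the smallest face containing that point. We prove three lower bounds, valid in exact arithmetic on almost every input. The version for cones makes at least $2^{d-1}$ calls. The version for polytopes makes at least $2^d$ calls if its initial points have rational weights. For general polyhedra, and for a class of methods containing the algorithm, at least $\sum_l\binom{d-hl}{l}$ calls are almost surely needed if the initial points are random and give no mass to affine subspaces of codimension greater than $h$. Each bound is attained on an open set of inputs.

## 1. Introduction

Let $P\neq\emptyset$ be a finite set of points and $R$ a finite set of ray directions in the Euclidean space $E^n$. We write $C(P)$ for the convex hull of $P$ and $Cone(R)$ for the conical hull of $R$, which is assumed pointed. The point of least norm in a closed convex set $K$ is denoted by $Nr(K)$. Our subject is the problem

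$$\min\{\,\|x\| \mid x\in C(P)+Cone(R)\,\}. \tag{1.1}$$

The finite methods of Wolfe [7] for polytopes and Wilhelmsen [6] for cones solve linear equations repeatedly. Sekitani and Yamamoto [5] replaced these equations by recursion over faces in their algorithm $\mathcal N_1$ for polytopes. Kise and Sekitani [3] extended it to an algorithm $\mathcal N_P$ for (1.1), which accepts any initial point, and specialized it to an algorithm $\mathcal N_C$ for cones. They proved finiteness and a quadratic time bound in the plane. For $n=2$ and $n=10$ they observed running times only slightly superlinear in $|P|+|R|$.

The closest earlier lower bounds concern Wolfe's method. De Loera, Haddock and Rademacher [1] gave an exponential example for one insertion rule. Disser and Mosis [2] did so for Wolfe's original rule, for several other rules, and for the Lawson–Hanson algorithm [4]. These are worst-case results on specially constructed inputs. We know of no published lower bound for the recursive algorithms.

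The bounds in this paper hold on *almost every* input. They are exponential in the dimension $d$ of the smallest face containing the solution. The mechanism is simple: a call which cannot skip a dimension must solve subproblems of all smaller dimensions, so each dimension doubles the work. The difficulty is that a tie in a ratio test does skip a dimension. An iterate depends on the whole preceding path, which may drop and regain the same points and rays many times, so general position of the data does not by itself exclude ties. We control them by moving the data into a space of lower dimension.

Section 2 recalls the algorithms and the facts we need. Section 3 treats a class of methods containing $\mathcal N_P$, and bounds what can be gained from initial points satisfying $h$ linear equations. The bound is $2^d$ for $h=0$ and a Fibonacci number for $h=1$, and it is superpolynomial whenever $h=o(d)$. Section 4 treats $\mathcal N_C$ as published, and $\mathcal N_1$ with rational initial weights. Section 5 shows that all these bounds are attained.

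## 2. Preliminary

The algorithm of [3] is the following. Its rays are scaled to unit length, which matters only for $z_0$.

**Algorithm $\mathcal N_P(P,R)$**

Step 0: Choose $w_0\in C(P)+Cone(R)$ and put $k:=1$. If $r^tw_0\ge0$ for all $r\in R$, put $x_0:=w_0$. Otherwise obtain $z_0:=Nr(C(R))$ from $\mathcal N_1$ and put $x_0:=w_0+\mu z_0$, with the least $\mu$ such that $r^tx_0\ge 0$ for all $r\in R$.

Step 1: Put $\alpha_k:=\min_{p\in P}p^tx_{k-1}$. If $\|x_{k-1}\|^2\le\alpha_k$, return $x_{k-1}$. Otherwise let $P_k$ consist of the points attaining $\alpha_k$, and $R_k$ of the rays orthogonal to $x_{k-1}$.

Step 2: Obtain $y_k$ by calling $\mathcal N_P(P_k,R_k)$.

Step 3: If $y_k$ solves (1.1), return it.

Step 4: Put $x_k:=(1-\lambda_k)x_{k-1}+\lambda_ky_k$, with the largest $\lambda_k$ such that $x_k^t(p-y_k)\ge0$ for $p\in P\setminus P_k$ and $x_k^tr\ge0$ for $r\in R\setminus R_k$. Increase $k$ and go to Step 1.

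The algorithm $\mathcal N_1$ is the case $R=\emptyset$. The algorithm $\mathcal N_C$ is the case $P=\{w\}$ with every call started at $w$. By [3, Lemmas 3.3, 3.9 and Theorem 3.12], the algorithm is finite and correct, and

$$0<\lambda_k<1,\qquad \|y_{k+1}\|<\|y_k\|\qquad(k\ge1). \tag{2.1}$$

Arithmetic is exact throughout, and the outermost call is included in all counts.

Points and rays are called *generators*. "Almost every input" refers to Lebesgue measure on their coordinates, before the rays are scaled. For a set $I$ of generators containing a point, put $K(I)=C(I\cap P)+Cone(I\cap R)$. Let $\mathrm{aff}(I)$ be its affine hull and put $y_I=Nr(\mathrm{aff}(I))$. Let $d(I)$ be the dimension of the smallest face of $K(I)$ containing $Nr(K(I))$, so that $d=d(P\cup R)$. A *test vector* of $I$ is a ray of $I$ or the difference of two distinct points of $I$. All test vectors of $I$ are orthogonal to $y_I$.

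Almost every input is in *general position*: any $n$ or fewer generators are linearly independent, and $\mathrm{aff}(I)=E^n$ whenever $|I|\ge n+1$.

**Lemma 2.1.** *Assume general position and let $y=Nr(K(I))$. If $y\ne0$, then $y$ has a unique representation as a member of $K(I)$. The set $S$ of generators with positive weight, called the support, satisfies $y=y_S$ and $|S|=d(I)+1\le n$. If $y=0$, then $d(I)=n$.*

Proof: If $y\neq0$, the supporting hyperplane $y^tx=\|y\|^2$ cuts out a face with at most $n$ generators. They are linearly independent, so the representation is unique, and $K(S)$ is the face having $y$ in its relative interior. A face of dimension less than $n$ also has linearly independent generators, so it cannot contain $0$. □

In either case there is a set $T\subseteq I$ of $d(I)+1$ generators, including a point, whose test vectors are orthogonal to $y$. Moreover, $d(J)=d(I)$ whenever $J\subseteq I$ and $Nr(K(J))=y$.

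An *expression* is a function computed from the coordinates and norms of the generators by a fixed sequence of arithmetic operations. For example, the normal equations make the coordinates of $y_S$ expressions. An expression can be evaluated at any configuration of vectors for which its divisions are defined, regardless of what the algorithm would do there. The next fact is standard.

**Lemma 2.2.** *Let $n\ge2$. An expression which vanishes on a set of positive measure vanishes wherever it is defined. An expression which is defined and nonzero at one configuration is so at almost every configuration.*

Proof: It is a quotient $f/g$ of polynomials in the coordinates and norms, defined where $g\neq0$. Both are real analytic on the connected set of configurations of nonzero vectors. The zeros of a nonzero analytic function on that set have measure zero. □

**Lemma 2.3.** *Let $|S|\le n$, and let the test vector $c$ involve a generator outside $S$. Then $c^ty_S\neq0$ for almost every input.*

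Proof: In general position $y_S$ is nonzero, and it does not depend on that generator. □

For $c^ty\ne0$ we write

$$L(y,c)\,x=x-\frac{c^tx}{c^ty}\,y .$$

This is the projection along $y$ onto $c^\perp$. If $x'=(1-\lambda)x+\lambda y$ is orthogonal to $c$, then

$$\lambda\neq1\quad\text{and}\quad x'=(1-\lambda)L(y,c)\,x. \tag{2.2}$$

## 3. A Lower Bound for Recursive Line Methods

We keep the form of $\mathcal N_P$ and free its choices. In a *recursive line method*, a call on a set $I$ proceeds as follows.

(1) It chooses $w_0\in K(I)$. It puts either $x_0=w_0$ or $x_0=L(z_0,r)w_0$, where $z_0=Nr(C(I\cap R))$ and $r\in I\cap R$. The computation of $z_0$ is counted as a single call.

(2) For $k=1,2,\dots$ it either returns $x_{k-1}$ or obtains $y_k$ by calling itself on a proper subset $I_k$ of $I$ containing a point.

(3) It then either returns $y_k$, or chooses a test vector $c_k$ of $I$ with $c_k^ty_k\ne0$ and moves to a point $x_k\in c_k^\perp$ on the line through $x_{k-1}$ and $y_k$.

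The returned point must be $Nr(K(I))$. All choices may use complete knowledge of the input and its solution. The iterates need not be feasible or make progress.

The algorithm $\mathcal N_P$ belongs to this class. Indeed, since $\lambda_k<1$, some constraint of Step 4 is active at $x_k$ and violated at $y_k$. If it belongs to a ray, take that ray as $c_k$. If it belongs to a point $p$, take $c_k=p-p'$ with $p'$ a point of the support of $y_k$; this works because $p'-y_k$ is orthogonal to both $x_{k-1}$ and $y_k$.

A *word* is a sequence $(S_1,c_1),\dots,(S_k,c_k)$ of pairs as in Lemma 2.3, specified by the labels of their generators. For almost every input it defines the linear map

$$\Phi=L(y_{S_k},c_k)\cdots L(y_{S_1},c_1).$$

Let $T$ be a set of $s+1\le n+1$ generators containing a point $p_0$. Let $W$ be the $n\times s$ matrix whose columns are the rays of $T$ and the vectors $p-p_0$ for the other points $p$ of $T$.

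**Lemma 3.1.** *If $|S_l|\le j$ for every $l$, then $\operatorname{rank}W^t\Phi W\ge s-j$ for almost every input.*

Proof: For $j=0$ the word is empty, and $W$ has rank $s$ in general position. So let $1\le j<s$. By Lemma 2.2, applied to a minor, it suffices to find one configuration with the stated rank.

Place all generators in a $j$-dimensional subspace $H$ so that $\Phi$ is defined. This is possible by Lemma 2.3 applied in $H$. Call the resulting matrices $W_0$ and $\Phi_0$. Since $\operatorname{rank}W_0\le j$, there is an $s\times(s-j)$ matrix $\Gamma$ with orthonormal columns and $W_0\Gamma=0$. Let $U$ be an $n\times(s-j)$ matrix with orthonormal columns orthogonal to $H$. Every $c_l$ lies in $H$, so $\Phi_0U=U$.

Move the generators of $T\setminus\{p_0\}$ so that $W_0$ becomes $W_\varepsilon=W_0+\varepsilon U\Gamma^t$. Then $W_\varepsilon\Gamma=\varepsilon U$, and

$$\Gamma^t\,(W_\varepsilon^t\Phi_\varepsilon W_\varepsilon)\,\Gamma=\varepsilon^2\,U^t\Phi_\varepsilon U .$$

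As $\varepsilon\to0$, the matrix $U^t\Phi_\varepsilon U$ tends to the identity of order $s-j$. Any small $\varepsilon\ne0$ therefore gives the required configuration. □

**Lemma 3.2.** *For any word and any $j\ge0$, let $\nu_j$ be the number of $l$ with $|S_l|>j$. Then $\operatorname{rank}W^t\Phi W\ge s-j-\nu_j$ for almost every input.*

Proof: Each factor of $\Phi$ differs from the identity by a matrix of rank one. Deleting the $\nu_j$ factors with $|S_l|>j$ thus changes $\Phi$ by a matrix of rank at most $\nu_j$. Apply Lemma 3.1 to the remaining word. □

For integers $h,s\ge0$ define

$$F_h(s)=1+\sum_{j=0}^{s-h-1}F_h(j). \tag{3.1}$$

This counts the tilings of an interval of length $s$ by pieces of lengths $1$ and $h+1$, the two kinds being distinguished. To see this, classify the tilings by the position of the last piece of the second kind. Hence $F_h$ is nondecreasing and

$$F_h(s)=\sum_{0\le l\le s/(h+1)}\binom{s-hl}{l}.$$

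**Theorem 3.3.** *Let $h\ge0$. For almost every input one can assign to each $I$ a countable family of affine subspaces of $\mathrm{aff}(I)$, each of codimension greater than $h$, with the following property. Every run of a recursive line method in which no call starts on a member of its family makes at least $F_h(d)$ calls.*

Proof: There are countably many words, so we may assume general position and the conclusion of Lemma 3.2 for all words, all $T$ and all $j$.

Consider each word in the generators of $I$, and each $T\subseteq I$, with $\operatorname{rank}W^t\Phi W>h$. Put into the family of $I$ the set of $w_0\in\mathrm{aff}(I)$ satisfying $W^t\Phi w_0=0$. If the word begins with a pair $(\{p\},r)$ with $r$ a ray, also put in the set defined by $W^t\Phi L(z_0,r)w_0=0$. Discard empty sets.

We check the codimensions. Let $V$ be the linear span of $I$. It contains the columns of $W$, so $W^t\Phi$ has rank greater than $h$ on $V$. In the second case $L(p,r)L(z_0,r)=L(z_0,r)$, and both $L(p,r)$ and $L(z_0,r)$ map $V$ onto $V\cap r^\perp$. Hence $W^t\Phi L(z_0,r)$ has the same rank on $V$ as $W^t\Phi$. Finally, $\mathrm{aff}(I)$ is either $V$ or a hyperplane of $V$ missing the origin. A linear subspace of $V$ which meets $\mathrm{aff}(I)$ therefore keeps its codimension there.

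We show by induction on $|I|$ that a call on $I$ and its descendants number at least $F_h(d(I))$. If the call returns $y_k$, then $d(I_k)=d(I)$ and the induction hypothesis suffices.

Suppose it returns $x_k$. Put $s=d(I)$ and choose $T$ as after Lemma 2.1, so that $W^tx_k=0$. Form the word of the pairs $(S_l,c_l)$, where $S_l$ is the support of $y_l$. If $z_0$ was used, prefix the pair $(\{p\},r)$ for some point $p\in I$. By (2.2), $x_k$ equals $\Phi w_0$ or $\Phi L(z_0,r)w_0$, respectively, up to a nonzero factor. Since $w_0$ lies on no member of the family, $\operatorname{rank}W^t\Phi W\le h$. Lemma 3.2 gives

$$\nu_j\ge s-h-j\qquad(j\ge0).$$

Thus for $i=1,\dots,s-h$, the $i$-th largest of the numbers $|S_l|-1$ is at least $s-h-i$. Each pair belongs to a separate child call. That child accounts for at least $F_h(|S_l|-1)$ calls, by induction or, for the prefixed pair, because $F_h(0)=1$. Summation and (3.1) complete the proof. □

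Call a random rule for initial points *$h$-diffuse* if, given the input and the run so far, $w_0$ has probability zero of lying in any prescribed affine subspace of codimension greater than $h$ in $\mathrm{aff}(I)$. Such a rule may impose any $h$ linear equations on $w_0$ and then sample from any density on their solution set. In particular, every density on $\mathrm{aff}(I)$ is $0$-diffuse, however closely it is concentrated around the solution.

**Corollary 3.4.** *On almost every input, a recursive line method with an $h$-diffuse rule makes at least $F_h(d)$ calls with probability one.*

We have $F_0(d)=2^d$, while $F_1$ is the Fibonacci sequence $1,1,2,3,5,\dots$. The binomial formula shows that $F_h(d)$ outgrows every power of $d$ if $h=o(d)$. It is $O(d^{1/c})$ if $h\ge cd$ for a constant $c>0$.

## 4. Lower Bounds for $\mathcal N_C$ and $\mathcal N_1$

The algorithm $\mathcal N_C$ starts at a vertex, and $\mathcal N_1$ may do so too. Corollary 3.4 says nothing about such starts, so a separate argument is needed.

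Let $P=\{w\}$ and $R=\{r_1,\dots,r_m\}$. In this section, supports and other sets list only indices of rays. Let $\Pi_S$ be the orthogonal projection onto the orthogonal complement of the rays of $S$, and put

$$y_S=\Pi_Sw,\qquad D(S,i)=r_i^ty_S,\qquad L_{S,i}=L(y_S,r_i).$$

The pair $(S,i)$ is *legal* if the rays of $S$ are linearly independent and $D(S,i)\ne0$. By Lemma 2.3, a pair with $|S|<n$ and $i\notin S$ is legal almost everywhere.

**Lemma 4.1.** *Let $r_i$, $w$ and the rays of $B$ be linearly independent, and let $G>0$ be the Gram determinant of $\Pi_Br_i$ and $\Pi_Bw$. Let $j\notin B\cup\{i\}$. Modulo the rays of $B$, write $r_j\equiv ar_i+a'w+r'$ with $r'$ orthogonal to $r_i$, $w$ and the rays of $B$. Then $(B\cup\{j\},i)$ is legal if and only if*

$$D(B,i)\|r'\|^2-Gaa'\neq0 .$$

Proof: Put $\langle u,v\rangle=u^t\Pi_Bv$. Expansion shows that the displayed quantity equals $\langle r_i,w\rangle\langle r_j,r_j\rangle-\langle r_i,r_j\rangle\langle w,r_j\rangle$. This is zero if $\Pi_Br_j=0$, and otherwise equals $\|\Pi_Br_j\|^2D(B\cup\{j\},i)$. □

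Consider a call of $\mathcal N_C$ which does not return $w$ at once. By Carathéodory's theorem, $z_0\ne0$ is a positive combination of a linearly independent set $Z$ of unit rays with $r_i^tz_0=\|z_0\|^2$. Hence $z_0$ is a positive multiple of the vector $z$ defined by

$$z\in\operatorname{span}\{r_i\mid i\in Z\},\qquad r_i^tz=\|r_i\|\quad(i\in Z). \tag{4.1}$$

Put $x_{-1}=z$, $y_0=w$, $S_0=\emptyset$ and $Z_{-1}=Z$. Whenever $x_k$ is generated, we have $y_k\neq0$. Let $S_k$ be its support, let $R_{k+1}$ be the set of rays of the call orthogonal to $x_k$, and put $Z_k=Z\cup S_0\cup\dots\cup S_k$. For almost every input the following statements hold.

(A) $S_k\subsetneq R_{k+1}$. For each $i\in R_{k+1}\setminus S_k$, the point $x_k$ equals $L_{S_k,i}\,x_{k-1}$ up to a nonzero factor. For $k\ge1$ we have $R_k\cap R_{k+1}=S_k$.

(B) $x_k$ is a linear combination of $w$ and the rays of $Z_k$, with a positive coefficient on each of these rays. This includes $k=-1$.

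(C) $S_1\ne\emptyset$, and $S_l\not\subseteq R_k$ for $l>k\ge1$.

(D) $Z_k\ne S_k$.

Indeed, $x_k$ is a positive combination of $x_{k-1}$ and $y_k$. With Lemma 2.3 this gives (A) and (B). The rays of $R_1$ have $r^tw<0$, so $S_1\neq\emptyset$, and the rest of (C) follows from (2.1). Statement (D) is clear for $k=0$. If it failed for some $k\ge1$, then $x_{k-1}$ would lie in $w$ plus the span of $S_k$ and be orthogonal to that span. So $x_{k-1}=y_k$, and the call would have stopped.

The next lemma says that no dimension is skipped.

**Lemma 4.2.** *For almost every input, every $x_k$ with $k\ge0$ generated in such a call satisfies*

$$\min\{|R_{k+1}|,n\}\le1+\max_{0\le l\le k}|S_l| .$$

Proof: Suppose not. There are countably many possibilities for $k$, $Z$ and the sets $S_l,R_{l+1}$ with $l\le k$. So one possibility which violates the inequality occurs on a set $X$ of positive measure, whose members are in general position and satisfy (A)–(D).

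Put $\rho=\max_{l\le k}|S_l|$ and choose $T\subseteq R_{k+1}$ with $|T|=\rho+2\le n$. By (A) and (C) we can choose $i_l\in S_{l+1}\setminus S_l$ for $l<k$, and $i_k\in R_{k+1}\setminus S_k$. Define the expressions

$$\xi_{-1}=z,\qquad \xi_l=L_{S_l,i_l}\,\xi_{l-1}\quad(0\le l\le k).$$

On $X$ they equal the $x_l$ up to nonzero factors. By Lemma 2.2,

$$r_i^t\xi_l=0\quad(i\in R_{l+1})\quad\text{wherever $\xi_l$ is defined.} \tag{4.2}$$

Fix a subspace $H$ of dimension $\rho+1$ and a unit vector $e\perp H$. Let $H'$ be their span. If a configuration lies in $H'$, an arbitrarily small perturbation makes the rays of $T$ a basis of $H'$. So (4.2) and continuity give

$$\xi_k=0\quad\text{at every configuration in $H'$ where it is defined.} \tag{4.3}$$

Suppose that all rays lie in $H$ and that $w=\bar w+e$ with $\bar w\in H$. Then legality is the same for $w$ as for $\bar w$, and every $L_{S,i}$ fixes $e$. We therefore contradict (4.3) if we make all pairs $(S_l,i_l)$ legal and some $\xi_l$ a nonzero multiple of $e$.

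If $\rho=0$, then $k=0$, and two distinct rays $i,i'\in T$ satisfy $(r_i^tz)\,r_{i'}^tw=(r_{i'}^tz)\,r_i^tw$ on $X$. Since $r_i^tz>0$ and $z$ does not depend on $w$, this confines $w$ to a hyperplane, which is impossible. So $\rho\ge1$.

*Case 1: $|Z|\ge\rho+2$.* Choose $w\in H$ and unit rays $h_i\in H$ so that all the pairs are legal and the $h_i$ with $i\in T$ are affinely independent. For small $\delta\ge0$ put $r_i=\sqrt{1-\delta^2}\,h_i+\delta e$, and let $\Phi_\delta=L_{S_k,i_k}\cdots L_{S_0,i_0}$.

Let $\delta>0$, and take a subspace $V\supseteq H'$ of dimension $|Z|$. Every nonempty relatively open subset of the sphere $\{r\in V\mid \|r\|=1,\ r^te=\delta\}$ spans $V$. So an arbitrarily small perturbation within this sphere makes the rays of $Z$ a basis of $V$, and then $z=e/\delta$. By (4.2) and continuity, $\Phi_\delta e$ is orthogonal to the rays of $T$. These form a basis of $H'$, so $\Phi_\delta e=0$. Letting $\delta\to0$ contradicts $\Phi_0e=e$.

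*Case 2: $|Z|=\rho+1$.* Take the rays in $H$ and put $w=z+e$. Then $\xi_0=-e$, so only legality remains to be checked. For a given pair $(S,i)$, let the rays of $Z$ be an orthonormal basis of $H$, and let the rays of $S\cup\{i\}$ be distinct members of this basis. Then $D(S,i)=1$. By Lemma 2.2, almost every choice of rays in $H$ makes all the pairs legal.

*Case 3: $|Z|\le\rho$.* We first claim that

$$|Z_l|\le\rho\ \text{ and }\ j\in R_{l+1}\setminus Z_l\quad\text{imply}\quad R_{l+1}=S_l\cup\{j\}. \tag{4.4}$$

Otherwise take $i\in R_{l+1}\setminus S_l$ with $i\neq j$. The vector $L_{S_l,i}\,\xi_{l-1}$ does not depend on $r_j$. On $X$ it is nonzero by (B) and general position, and it is orthogonal to $r_j$. This can happen only on a null set, which proves (4.4).

Let $q\le k$ be the last index with $|Z_q|\le\rho$. Since $|T|=\rho+2$, (4.4) shows that $q<k$. Put $A=S_q$. By (4.4) again, there is an index $j\notin Z_q$ with

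$$j\in S_{q+1}\subseteq R_{q+1}=A\cup\{j\},\qquad i_q=j,\qquad |Z_q|=\rho .$$

The ray $r_j$ does not enter $\xi_{q-1}$. We shall choose it so that $\xi_{q+1}$ is a nonzero multiple of $e$.

Regard $\bar w$ and the rays other than $r_j$ as variables in $H$, and put $w=\bar w+e$. The assertions below hold for almost all values of these variables. Put $y=\Pi_A\bar w$ and $b=\bar w-y$, and write

$$\xi_{q-1}=v+\beta(y+e)+\theta e,\qquad v\in H,\quad v\perp y .$$

By (4.2), $v$ is orthogonal to the rays of $A$, and hence to $b$ and $\bar w$. The vector $\bar w$ and the rays of $Z_q$ form a basis of $H$. We claim that in this basis

$$v\text{ has a nonzero coefficient on }r_f\text{ for every }f\in Z_q\setminus A. \tag{4.5}$$

This coefficient is that of $r_f$ in $\xi_{q-1}$. It depends only on the inner products of the rays of $Z_q$ with each other and with $w$. It is nonzero on $X$ by (B). The $\rho+1$ vectors concerned can be copied isometrically from a member of $X$ into $H$, so Lemma 2.2 gives (4.5). In particular $v\ne0$, by (D).

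Put $\sigma=\|v\|^2/\|y\|^2>0$. For a further variable $\tau\ne0$ define

$$r_j=b-\tau v+\sigma\tau^2\bar w,\qquad \hat y=\frac{y+\tau v}{1+\sigma\tau^2}.$$

Then $\hat y$ is orthogonal to $r_j$ and to the rays of $A$, and $\bar w-\hat y=r_j/(1+\sigma\tau^2)$. Hence $y_{S_{q+1}}=\hat y+e$. Since $r_j^tv=-\tau\|v\|^2$ and $r_j^ty=\tau^2\|v\|^2$, we obtain

$$\xi_q=v+\theta e+\frac{y+e}{\tau}=\frac{1+\sigma\tau^2}{\tau}\,(\hat y+e)+(\theta-\sigma\tau)e .$$

Thus $\xi_{q+1}=(\theta-\sigma\tau)e$, which is nonzero for all but one $\tau$.

It remains to show that each pair $(S,i)=(S_l,i_l)$ is legal for almost all values of the variables. By Lemma 2.2, it suffices to show for each pair separately that legality does not fail identically.

(a) Let $j\notin S$. If $i\ne j$, apply Lemma 2.3 in $H$. If $i=j$, then $D(S,j)$ is a polynomial in $\tau$ with leading coefficient $\sigma\|\Pi_S\bar w\|^2\ne0$.

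(b) Let $l=q+1$. The rays of $S$ are independent, because $v$ is orthogonal to the rays of $A$ but not to $r_j$. By (A), $i\notin A\cup\{j\}$. So $D(S,i)=r_i^t\hat y$ tends to $D(A,i)\ne0$ as $\tau\to0$.

In the remaining cases $j\in S$ and $l>q+1$. Put $B=S\setminus\{j\}$. Then $|B|\le\rho-1$, and by (C) there is an index $g\in B\setminus A$.

(c) Let $A\not\subseteq B\cup\{i\}$. Legality is an open condition, so we may take $\tau=0$ and $r_j=b$. The vector $b$ depends only on $\bar w$ and the rays of $A$. Its coefficient on $r_f$, for $f\in A$, is a positive multiple of $D(A\setminus\{f\},f)\neq0$. So $\bar w$, $b$ and the rays of $A\cap(B\cup\{i\})$ are independent. The rays outside $A$ are free, so the at most $\rho+1$ vectors consisting of $\bar w$, $r_i$ and the rays of $S\setminus\{g\}$ are independent. None of them depends on $r_g$. By Lemma 4.1, with $g$ in the role of $j$, the pair is legal for $r_g$ near $r_i+\bar w$.

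(d) Let $A\subseteq B\cup\{i\}$. Modulo the rays of $B$, write $b\equiv\kappa r_i$ and $v\equiv\mu r_i+\nu\bar w+v'$, where $v'$ is orthogonal to $r_i$, $\bar w$ and the rays of $B$. By Lemma 4.1, the pair is legal unless

$$D(B,i)\,\tau^2\|v'\|^2-G(\kappa-\tau\mu)(\sigma\tau^2-\tau\nu)=0 .$$

If this holds for all $\tau$, the coefficients of $\tau^3$ and $\tau^2$ give

$$\mu=0,\qquad D(B,i)\|v'\|^2=G\kappa\sigma . \tag{4.6}$$

Suppose $i\notin A$. Then $\kappa=0$, so (4.6) puts $v$ in the span of $\bar w$ and the rays of $B$. But $A\subseteq B$ and $|B|<|Z_q|$. By (4.5), $v$, $\bar w$ and the rays of $B\cap Z_q$ are independent. The other rays of $B$ do not enter $v$, and $|B|+2\le\dim H$. So they can be added without losing independence, and (4.6) fails.

Suppose $i\in A$. Then $\kappa$ has the sign of $D(A\setminus\{i\},i)$. Take the rays of $B\setminus\{g\}$ orthonormal and orthogonal to a three-dimensional subspace of $H$. In that subspace put

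$$\bar w=(1,0,0),\qquad r_i=(1,4,0),\qquad r_g=(1,1,1).$$

Then $D(A\setminus\{i\},i)=1$ and $D(B,i)=-2/3$. So $\kappa>0>D(B,i)$ on a nonempty open set, where (4.6) fails.

All the pairs are thus legal for almost all values of the variables. This contradicts (4.3). □

**Theorem 4.3.** *For almost every $w$ and $R$ with $d\ge1$, the algorithm $\mathcal N_C$ makes at least $2^{d-1}$ calls, not counting any call of its subprocedure $\mathcal N_1$.*

Proof: We use induction on the number of rays of a call, writing $d$ for the face dimension of that call. If it returns $y_k$, the last child has the same $d$.

Suppose it returns $x_k$. Since $S_{l+1}\subseteq R_{l+1}$, Lemma 4.2 shows that the running maximum of $|S_0|=0,|S_1|,\dots,|S_k|$ increases by at most one at a time. Since $d\le\min\{|R_{k+1}|,n\}$, this maximum reaches at least $d-1$. So there are children with face dimensions $1,\dots,d-1$. The number of calls is at least $1+\sum_{j=1}^{d-1}2^{j-1}=2^{d-1}$. □

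**Corollary 4.4.** *If $w,r_1,\dots,r_m$ are independent standard Gaussian vectors in $E^n$ and $m\le n$, the expected number of calls of $\mathcal N_C$ is at least $\frac12(3/2)^m$.*

Proof: We use the familiar argument of changing signs. For a fixed $S$, almost surely exactly one of the $2^m$ choices $\pm r_i$ makes the coefficients of $y_S-w$ positive and $D(S,i)>0$ for all $i\notin S$. So each $S$ spans the optimal face with probability $2^{-m}$, and $2^d$ has mean $(3/2)^m$. □

We pass to polytopes by the usual lifting to a cone, as in [4, Chapter 23].

**Theorem 4.5.** *For almost every $P$, every run of $\mathcal N_1$ in which each call starts at a convex combination of its points with rational weights makes at least $2^d$ calls. The weights may depend on the input and the run in any way.*

Proof: In $E^{n+1}$ put $r_p=(p,1)$ and $w=(0,-1)$. Consider a call started at $\sum_{p\in Z}u_pp$ with rational $u_p>0$. Lift $x_k$ to $(x_k,-\alpha_{k+1})$, which is orthogonal to $r_p$ exactly for $p\in P_{k+1}$. Lift $y_k$ to

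$$(y_k,-\|y_k\|^2)=(1+\|y_k\|^2)\,\Pi_{S_k}w .$$

Since $\alpha_{k+1}=(1-\lambda_k)\alpha_k+\lambda_k\|y_k\|^2$, Step 4 is the same convex combination after lifting. The lift of $x_0$ is $\sum u_pr_p+(1+\alpha_1)w$. So (A)–(D) hold as before, with $R_k=P_k$ and $x_{-1}=\sum u_pr_p$.

We claim that Lemma 4.2 holds with $n+1$ in place of $n$. Include the weights among the countably many possibilities fixed in its proof. Rotating the lifted inputs and rescaling their vectors gives a set $X$ of positive measure among configurations in $E^{n+1}$. Replace (4.1) by

$$z=\sum_{p\in Z}\frac{u_p}{r_p^tw}\,r_p,$$

which represents $x_{-1}$ up to a nonzero factor. Then (4.2) and (4.3) hold. Case 3 is also unchanged. It uses only that $z$ is a combination of the rays of $Z$ whose coefficients are nonzero on $X$ and are determined by the inner products of these rays with each other and with $w$.

It remains to treat $|Z|\ge\rho+1$, which includes $\rho=0$. Take a unit vector $\bar w\in H$, and put $w=\bar w+e$ and $r_p=\bar w+h_p$. Here the $h_p\in H\cap\bar w^\perp$ are subject only to $\sum_{p\in Z}u_ph_p=0$. Then $z=\bar w$ and $\xi_0=-e$.

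Consider a pair $(S,i)$. If $Z\not\subseteq S\cup\{i\}$, the directions of its rays are unconstrained, and it is almost always legal by Lemma 2.3. Otherwise $Z=S\cup\{i\}$. These rays then almost always form a basis of $H$, and $\bar w$ lies outside the span of $S$ because $u_i>0$. So $D(S,i)\ne0$. This contradicts (4.3) and proves the claim.

A face of dimension $d$ lifts to one of dimension $d+1$. The count in Theorem 4.3 therefore gives $2^d$. □

## 5. Examples Attaining the Bounds

**Theorem 5.1.** *Let $h,d\ge0$ and $n\ge d+1$. For every set $P=\{p_0,\dots,p_d\}$ sufficiently close to an orthonormal system, there is an $h$-diffuse rule with which $\mathcal N_P(P,\emptyset)$ makes exactly $F_h(d)$ calls, and $d(P)=d$.*

Proof: Put $v_j=y_{\{p_0,\dots,p_j\}}$. Near an orthonormal system, $v_j$ lies in the relative interior of $C(\{p_0,\dots,p_j\})$. The number $g_{ij}=\|v_j\|^2-p_i^tv_j$ is zero for $i\le j$ and positive for $i>j$.

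For a call on $\{p_0,\dots,p_s\}$ put $a=\max\{s-h,0\}$, and consider the points

$$x=v_s+\sum_{j=k}^{a-1}\gamma_j(v_s-v_j),\qquad \gamma_j>0. \tag{5.1}$$

Start at such a point with $k=0$, taking the $\gamma_j$ independent and uniform in a small interval $(0,\varepsilon)$. The $a$ vectors $v_s-v_j$ are linearly independent, so the rule is $h$-diffuse.

For $k<a$ we have $x^t(p_i-v_k)=\sum_{j=k}^{a-1}\gamma_jg_{ij}$. Hence Step 1 selects $\{p_0,\dots,p_k\}$, and Step 2 returns $v_k$, which is not optimal. Moving toward $v_k$ replaces $\gamma_k$ by $(1-\lambda)\gamma_k-\lambda$ and multiplies the other $\gamma_j$ by $1-\lambda$. The constraint of $p_{k+1}$ stops the move exactly when the first coefficient vanishes. The new point has the form (5.1) with $k+1$ in place of $k$.

The call reaches $v_s$ after children of dimensions $0,\dots,a-1$. The count is therefore given by (3.1). □

For $h=0$ these initial points fill a relatively open set, so they can be chosen with rational weights. Thus Theorem 4.5 is sharp too.

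**Theorem 5.2.** *For every $d\ge1$ there is a nonempty open set of inputs in $E^d$, with optimal face of dimension $d$, on which $\mathcal N_C$ makes exactly $2^{d-1}$ calls, not counting $\mathcal N_1$.*

Proof: Let $r_1,\dots,r_d$ be the coordinate vectors and let $w=-(a_1,\dots,a_d)$ with $a_1>\dots>a_d>0$. In a call on the first $s$ rays, $z_0$ is their barycenter. By induction on $k$, the $i$-th coordinate of $x_{k-1}$ is $\max\{a_k-a_i,0\}$ for $i\le s$. Hence $R_k=\{1,\dots,k\}$, and $y_k$ is $w$ with its first $k$ coordinates replaced by zero.

The call has children of sizes $1,\dots,s-1$. It then returns $x_{s-1}$, which is orthogonal to all its rays. This gives $2^{d-1}$ calls. Every ratio test has a unique minimizer, and the solution of every call has positive weight on all its rays. So the same run occurs for all nearby inputs. □

## 6. Concluding Remarks

The inputs of Section 5 are otherwise easy, since one system of linear equations gives their solutions. By Corollary 3.4 and Theorem 5.1, no other choice of subproblems or ratio tests improves on $\mathcal N_P$ on almost any input of Theorem 5.1, as long as the initial points are $h$-diffuse.

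For $h=0$ the runs of Theorem 5.1 have $\binom dl$ calls at level $l$, because the generating polynomial of the levels satisfies $f_s(t)=1+t\sum_{j<s}f_j(t)=(1+t)^s$. Their mean level is $d/2$. This is consistent with the mean level of about $n/2$ reported in [3], although it is not an analysis of those experiments.

The bounds do not apply to methods which store and reuse solutions of subproblems. Indeed, the runs of Theorem 5.1 contain at most $d+1$ distinct subproblems. We have also not proved the analogue of Theorem 4.5 for $\mathcal N_P$ with several points, at least one ray and rational initial weights. For such polyhedra our bound requires the hypothesis on initial points in Theorem 3.3.
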